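# A counting criterion for the joint law of random coefficient curves in varying coefficient regression with sparse functional data

Claude

*Autonomous unpublished manuscript*

**Abstract** In a varying coefficient model for sparse functional data, each subject has its own $d$ coefficient curves. We ask when the data determine their joint law. We assume time-independent covariates that satisfy no homogeneous polynomial identity, independent Gaussian measurement errors, exponential moments, and at least two visits for some subjects. With an unbounded number of visits, the law is identified if any $s$ of the reproducing kernel spaces of the curves satisfy fewer than $s$ independent linear relations. This condition is also necessary for independent Gaussian curves, and for finite rank models whose scores have a density bounded below on a ball. In these two classes, with polynomial or trigonometric polynomial eigenfunctions and at most $\bar N$ visits, exactly one more condition is needed: the ranks of the curves must sum to at most $2\bar N+d-1$. For independent Gaussian curves with a common covariance of finite rank, the least number of principal components that reproduces the data is a Hurwitz sum-of-squares number.

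**Keywords** Functional data · Identification · Karhunen–Loève representation · Rado's theorem · Random coefficients · Varying coefficient

**Mathematics Subject Classification** 62G05 · 62R10 · 60E10

## 1 Introduction

Longitudinal studies often record each subject at a few irregular times. Treating such records as noisy values of random curves has led to estimators of means, covariances and principal components (Yao et al. 2005) and to simultaneous inference (Ma et al. 2012). Covariates are commonly brought in through the varying coefficient model (VCM) of Hastie and Tibshirani (1993); see Hoover et al. (1998) for the longitudinal version.

For covariates measured once per subject, Gu et al. (2014) studied the VCM

$$Y_{ij}=\sum_{l=1}^d\eta_{il}(T_{ij})X_{il}+\sigma(T_{ij})\varepsilon_{ij},\qquad 1\le i\le n,\ 1\le j\le N_i, \tag{1}$$

in which $(\eta_{i1},\dots,\eta_{id})$ are i.i.d. copies of a process $\boldsymbol\eta=(\eta_1,\dots,\eta_d)^{\mathsf T}$ on $[0,1]$. They obtained simultaneous confidence corridors (SCCs) for the mean functions $m_l=\mathsf E\eta_l$, assuming that $\eta_1,\dots,\eta_d$ are independent Gaussian processes.

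This assumption has scientific content. In their CD4 example it says that a patient's baseline trajectory carries no information about how age or pre-infection CD4 percentage acts on that patient. Can the data check it? The difficulty is that a subject has the same covariates at every visit, so only one linear combination of its $d$ curves is ever seen.

The closest earlier work concerns finite-dimensional random coefficients. Under moment conditions, a law is determined by its projections on a set of directions lying in no projective hypersurface; see Bélisle et al. (1997), Cuesta-Albertos et al. (2007) and, for regression, Gaillac and Gautier (2021). Hermann and Holzmann (2025) treated moments under finitely supported regressors, and Botosaru and Powell (2026) gave a support condition for the moments of each order in short panels. Masten (2018) showed that seemingly unrelated random coefficient regressions with common regressors are not point identified.

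Masten's result suggests a negative answer for (1), since every visit uses the same regressors. But the eigenfunctions of $\eta_l$ tie the visits together, and they can restore identification. The polynomial criteria above do not say for which eigenfunctions, or for how many visits, this happens.

In this paper we answer these two questions by counting, under the assumptions listed in the abstract. Theorem 1 gives a condition of Hall's type on the linear relations among the eigenfunctions. It allows infinite rank and unknown covariances. It also shows that the dependence among $s$ curves can be invisible although the law of any $s-1$ of them is identified. Theorem 2 gives a sufficient number of visits for finitely many analytic eigenfunctions, and this number is exact for polynomial and trigonometric ones. Theorem 3 measures what is lost when independent Gaussian curves are not identified. We study identification only, and do not treat rates of estimation.

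Section 2 states the theorems. Section 3 draws consequences for inference and describes how to check the conditions. Section 4 decomposes the problem into three propositions, and Section 5 gives examples. Assumptions and proofs are in Appendix A.

## 2 Identification of the coefficient curves

Let $G_l(s,t)=\operatorname{cov}\{\eta_l(s),\eta_l(t)\}$ have positive eigenvalues $\lambda_{k,l}$ and eigenfunctions $\psi_{k,l}$, $1\le k\le D_l\le\infty$. With $\phi_{k,l}=\lambda_{k,l}^{1/2}\psi_{k,l}$, the Karhunen–Loève representation is

$$\eta_l(t)=m_l(t)+\sum_{k=1}^{D_l}\xi_{k,l}\phi_{k,l}(t).$$

The reproducing kernel Hilbert space of $G_l$ is $\mathcal H_l=\{\sum_k a_k\phi_{k,l}:\sum_k a_k^2<\infty\}$, with orthonormal basis $\{\phi_{k,l}\}$. For $S\subset\{1,\dots,d\}$, define the space of linear relations

$$\mathcal R_S=\Big\{(h_l)_{l\in S}:\ h_l\in\mathcal H_l,\ \sum_{l\in S}h_l\equiv0\Big\},\qquad r(S)=\dim\mathcal R_S .$$

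A nonempty set $S$ is called *overloaded* if

$$r(S)\ge|S|. \tag{2}$$

For finite ranks, $r(S)=\sum_{l\in S}D_l-\dim\sum_{l\in S}\mathcal H_l$. A singleton is never overloaded. A pair $\{l,l'\}$ is overloaded exactly when $\dim(\mathcal H_l\cap\mathcal H_{l'})\ge2$.

Let $\bar N=\sup\{q:P(N_1\ge q)>0\}\le\infty$. A *structure* is a pair $(\boldsymbol\eta,\sigma)$ satisfying Assumption (A1), and two structures are *equivalent* if they give the data the same law. A feature of the true structure is *identified* if every equivalent structure shares it. Competing structures need not be Gaussian or independent, and their covariances are not prescribed. The law of a process means its finite-dimensional distributions.

**Theorem 1** *Suppose that Assumptions (A1)–(A3) in Appendix A hold.*

*(i) Let $\bar N\ge\dim(\mathcal H_1+\dots+\mathcal H_d)$, which is always true if $\bar N=\infty$. If no subset of $A\subset\{1,\dots,d\}$ is overloaded, the law of $(\eta_l)_{l\in A}$ is identified.*

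*(ii) Let (A4) hold, let $\bar N$ be arbitrary, and let $S$ be a minimal overloaded set. There is an equivalent structure in which $(\eta_l)_{l\in S}$ has a different law, while every subfamily of curves that omits a member of $S$ keeps its law.*

Far fewer visits are needed when the eigenfunctions are analytic. Consider the condition

$$D_1+\dots+D_d\le 2\bar N+d-1, \tag{3}$$

which is void if $\bar N=\infty$.

**Theorem 2** *Suppose that Assumptions (A1)–(A3) hold.*

*(i) Let all $D_l$ be finite and all $\phi_{k,l}$ real analytic on $(0,1)$. If no set is overloaded and (3) holds, the law of $\boldsymbol\eta$ is identified.*

*(ii) Let (A4) hold. Let the $\phi_{k,l}$ all be polynomials in $t$, or all be polynomials in $(\cos\omega t,\sin\omega t)$ for one $\omega>0$. Then the law of $\boldsymbol\eta$ is identified if and only if no set is overloaded and (3) holds.*

*Remark 1* For $d=1$, (3) reads $D_1\le2\bar N$. This reflects the classical fact that secant varieties of curves have the expected dimension (Ådlandsvik 1987), and we claim no novelty there. For $d\ge2$ all visits share one covariate vector, and the relevant set is no longer a secant variety. The content of Theorem 2 is that overloaded sets are the only reason for the parameter count (3) to fail.

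*Remark 2* The necessity of (3) does not extend to all analytic eigenfunctions. Take $d=1$ and $\mathcal H_1=\operatorname{span}\{e^{a_1t},\dots,e^{a_Dt}\}$, with the $a_k$ linearly independent over $\mathbb Q$. These functions satisfy no polynomial identity (compare Gaillac and Gautier 2021, Example 2). The moments of $\eta_1(t)$ therefore determine all mixed moments of the scores, and by Proposition 1 below two visits suffice for every $D$.

To describe the ambiguity left by an overloaded set, let $d*D$ be the least $p$ for which

$$(y_1^2+\dots+y_d^2)(b_1^2+\dots+b_D^2)=z_1^2+\dots+z_p^2 \tag{4}$$

holds with real bilinear forms $z_\nu(y,b)$. By the Hurwitz–Radon theorem, $d*D=D$ if and only if $d\le\rho(D)$, where $\rho\{2^{4a+b}(2c+1)\}=8a+2^b$ for $0\le b\le3$; see Shapiro (2000). The *number of principal components* of $\boldsymbol\eta$ is the dimension of the span of all $\eta_l(t)-m_l(t)$.

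**Theorem 3** *Suppose that $d\ge2$ and that Assumptions (A1)–(A3) and (A4)(a) hold.*

*(i) For $l\ne l'$, the cross-covariance of $\eta_l$ and $\eta_{l'}$ is identified if and only if $\{l,l'\}$ is not overloaded. If it is overloaded, some equivalent Gaussian structure has a nonzero cross-covariance.*

*Suppose further that $G_l=a_l^2G$, with $a_l>0$ and $G$ of rank $D$.*

*(ii) Let $G(s,s)G(t,t)>0$, and let $\varrho$ be the correlation of $\eta_1(s)$ and $\eta_1(t)$. Over equivalent structures $\boldsymbol\eta'$, the correlation of $\eta_1'(s)$ and $\eta_2'(t)$ ranges over exactly $[-(1-\varrho^2)^{1/2},(1-\varrho^2)^{1/2}]$.*

*(iii) If $D<\infty$, the least number of principal components of an equivalent structure is $d*D$. If $D=\infty$ or $d\le\rho(D)$, there is an equivalent Gaussian structure in which every curve is an affine function of the first.*

For example, four independent curves with a common covariance of rank four have sixteen scores. They cannot be distinguished from four curves driven by only four scores, because quaternion multiplication gives $4*4=4$.

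## 3 Consequences for inference

### 3.1 Testing independence

By Proposition 1 below, $m_l$, $G_l$ and $\sigma$ are identified under (A1)–(A3). An SCC for $m_l$ therefore has the same coverage under all equivalent structures. Statements about the dependence between curves are not protected in this way.

**Corollary 1** *Suppose that (A1)–(A3) and (A4)(a) hold.*

*(i) If some set is overloaded, there is a structure with dependent curves, each with its original Gaussian law, under which every test has the same rejection probability as under the true structure, for every $n$.*

*(ii) If the law of $\boldsymbol\eta$ is identified by Theorem 1(i) or Theorem 2(i), every structure with dependent curves gives the data a different law.*

Both parts are immediate from the theorems.

### 3.2 Implementation

Mixed models often draw the basis functions of all curves from one dictionary. The criterion can then be read from a graph.

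**Corollary 2** *Let each $\mathcal H_l$ be spanned by a finite subset $B_l$ of one linearly independent family. Form the bipartite graph that joins $l$ to each member of $B_l$. No set is overloaded if and only if this graph has no cycle.*

Indeed, $r(S)=\sum_{l\in S}|B_l|-|\bigcup_{l\in S}B_l|$. So (2) says that the subgraph on $S$ and its neighbours has at least as many edges as vertices, which forces a cycle. Conversely, if $S$ consists of the indices on a cycle, this subgraph is connected and is not a tree, so (2) holds.

For general analytic eigenfunctions of finite rank, one rank computation suffices. Given $\theta=(c_1,\dots,c_q,t_1,\dots,t_q)$, let $\mathbf J(\theta)$ have one row for each pair $(k,l)$, namely

$$\Big(\mathbf e_l^{\mathsf T}\sum_{j=1}^qc_j\phi_{k,l}(t_j),\ \ \phi_{k,l}(t_1),\dots,\phi_{k,l}(t_q),\ \ \phi_{k,l}'(t_1),\dots,\phi'_{k,l}(t_q)\Big), \tag{5}$$

where $\mathbf e_l$ is the $l$th unit vector of $\mathbb R^d$. Draw $\theta$ from a density on $\Theta_q=\mathbb R^q\times(0,1)^q$. By Proposition 3, $\mathbf J(\theta)$ has full row rank almost surely exactly when the conditions of Theorem 2(i) hold with $\bar N=q$.

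## 4 Decomposition

This section reduces the theorems to the geometry of one set of directions.

Let $\mathcal E=\mathcal H_1\oplus\dots\oplus\mathcal H_d$ be the orthogonal direct sum. Let $\xi_l:\mathcal H_l\to L^2$ be the linear isometry sending $G_l(\cdot,t)$ to $\eta_l(t)-m_l(t)$, so that $\xi_l(\phi_{k,l})=\xi_{k,l}$. For $u=(u_1,\dots,u_d)\in\mathcal E$, put

$$\xi(u)=\sum_{l=1}^d\xi_l(u_l),\qquad\Phi(u)=\mathsf E\,e^{\mathrm i\xi(u)}.$$

Since $\mathsf E\xi(u)^2\le d\|u\|^2$, the function $\Phi$ is continuous. Together with $\mathbf m=(m_1,\dots,m_d)^{\mathsf T}$, it determines the law of $\boldsymbol\eta$.

Write $\mathbf x\circ u=(x_1u_1,\dots,x_du_d)$ and $\gamma(t)=\{G_1(\cdot,t),\dots,G_d(\cdot,t)\}$. For $u=\mathbf x\circ\sum_jc_j\gamma(t_j)$ and $h\in\mathcal E$,

$$\xi(u)=\sum_jc_j\mathbf x^{\mathsf T}\{\boldsymbol\eta(t_j)-\mathbf m(t_j)\},\qquad\langle u,h\rangle=\sum_lx_l\sum_jc_jh_l(t_j). \tag{6}$$

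The directions seen with $q$ visits thus form the cone

$$\mathcal V_q=\Big\{\mathbf x\circ\sum_{j=1}^qc_j\gamma(t_j):\ \mathbf x\in\mathbb R^d,\ c_j\in\mathbb R,\ t_j\in[0,1]\Big\},\qquad\mathcal V_\infty=\bigcup_q\mathcal V_q .$$

Regard each $\mathcal R_S$ as a subspace of $\mathcal E$, and put $\mathcal R=\mathcal R_{\{1,\dots,d\}}$. By (6), the closed span of the $\gamma(t)$ is $\mathcal U=\mathcal R^\perp$.

**Proposition 1** *Under (A1)–(A3), a structure $(\boldsymbol\eta',\sigma')$ is equivalent to $(\boldsymbol\eta,\sigma)$ if and only if $\sigma'=\sigma$ and the vectors $\{\mathbf x^{\mathsf T}\boldsymbol\eta'(t_j)\}_{j=1}^q$ and $\{\mathbf x^{\mathsf T}\boldsymbol\eta(t_j)\}_{j=1}^q$ have the same law for all $\mathbf x\in\mathbb R^d$, all finite $q\le\bar N$ and all $t_j$. In that case $m_l'=m_l$, $G_l'=G_l$, $\boldsymbol\eta'$ satisfies (A3), and $\Phi'=\Phi$ on $\mathcal V_{\bar N}$.*

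**Proposition 2** *(i) If no set is overloaded, $\mathcal V_\infty$ is dense in $\mathcal E$.*

*(ii) If $S$ is a minimal overloaded set, some nonzero multilinear form in $(u_l)_{l\in S}$, depending on finitely many inner products, vanishes on $\mathcal V_\infty$.*

**Proposition 3** *Let the $\mathcal H_l$ be finite-dimensional and consist of functions analytic on $(0,1)$, and let $q<\infty$. Then $\mathbf J(\theta)$ has full row rank for almost every $\theta$ if and only if no set is overloaded and $\sum_lD_l\le2q+d-1$. In that case $\mathcal V_q$ has an interior point.*

## 5 Examples

The simulation of Gu et al. (2014) has $d=2$, a normal $X_1$ and an independent binary $X_2$. The support of $\mathbf X$ contains the line $x_2=1$, so (A2) holds. The spaces are

$$\mathcal H_1=\operatorname{span}\{\sin\pi t,\cos\pi t\},\qquad\mathcal H_2=\operatorname{span}\{1,\sin2\pi t,\cos2\pi t\}.$$

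They intersect trivially, and (3) holds with equality at $\bar N=2$. Two visits therefore identify the joint law of all five scores. If $\pi t$ is replaced by $2\pi t$ in $\mathcal H_1$, no number of visits does. Table 1 lists further cases.

**Table 1** Least $\bar N\ge2$ that identifies the law of $\boldsymbol\eta$, under (A1)–(A4)

| Bases of $\mathcal H_1,\dots,\mathcal H_d$ | Minimal overloaded set | Least $\bar N$ |
|---|---|---|
| $\{1,t\},\{1,t^2\}$ | none | 2 |
| $\{1,t\},\{t^2,t^3\},\dots,\{t^8,t^9\}$ | none | 3 |
| $\{1,t,t^2\},\{t^2,t^3,t^4\},\{t^4,t^5,t^6\}$ | none | 4 |
| $\{1,t\},\{1,t\}$ | $\{1,2\}$ | does not exist |
| $\{1,t\},\{1,t^2\},\{t,t^2\}$ | $\{1,2,3\}$ | does not exist |

In the last row, with $\bar N\ge3$, the law of every pair of curves is identified but the law of the triple is not.

The fourth row shows the effect on individual prediction. Let $X_1\equiv1$ and $\eta_1=\xi_1+\xi_2t$, with $\xi_1,\dots,\xi_4$ independent standard normal. The three choices

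$$\eta_2=\xi_3+\xi_4t,\qquad\eta_2=\xi_2-\xi_1t,\qquad\eta_2=-\xi_2+\xi_1t$$

give the data the same law. Suppose that the curve of a subject with $X_2=0$ is known exactly. Under the first choice it says nothing about the effect of $X_2$ on that subject. Under the other two it determines that effect, with opposite signs.

Finally, (A2) cannot be dropped. It fails in the CD4 data, where an intercept $X_1\equiv1$ is accompanied by a binary smoking indicator $X_2$. For independent curves, replace $\eta_2$ by $\eta_2+\tilde\eta_1-\eta_1$, with $\tilde\eta_1$ an independent copy of $\eta_1$. This preserves the law of the data and changes even $G_2$; Hermann and Holzmann (2025) discuss the scalar version. Our theorems apply within the non-smokers, provided that (A1) and (A3) hold there and the two remaining covariates have a joint density.

## Appendix A

### A.1 Technical assumptions

We drop the subject index.

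- **(A1)** The process $\boldsymbol\eta$, the vector $\mathbf X$, the count $N$, and all $T_j$ and $\varepsilon_j$ are independent. The $T_j$ have a common density that is positive on $[0,1]$, the $\varepsilon_j$ are $N(0,1)$, and $\bar N\ge2$. The function $\sigma\ge0$ is continuous, and $\boldsymbol\eta$ is measurable and mean-square continuous.
- **(A2)** No nonzero homogeneous polynomial vanishes on the support of $\mathbf X$.
- **(A3)** Each $G_l$ is nonzero. For all $l$ and $t$, $\mathsf E\exp\{a|\eta_l(t)|\}<\infty$ for some $a>0$.
- **(A4)** Either (a) all the scores $\xi_{k,l}$ are i.i.d. $N(0,1)$, or (b) all $D_l$ are finite and the vector of scores has a density that is bounded away from zero on some ball.

Assumption (A2) holds if $\mathbf X$ has a density, or consists of an intercept and a vector with a density. Assumption (A4)(a) is the distributional assumption on the scores in Gu et al. (2014). Competing structures need only satisfy (A1).

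### A.2 Preliminaries

**Lemma 1** (Rado 1942; Perfect 1969) *Let $A_l$, $l\in I$, be finitely many subspaces of a finite-dimensional real vector space. The largest dimension of $\operatorname{span}\{a_l:l\in I\}$, over all choices $a_l\in A_l$, is*

$$\min_{J\subset I}\Big\{\dim\sum_{l\in J}A_l+|I\setminus J|\Big\}.$$

Call $v\in\mathcal U$ *separating* if no nonzero $h\in\mathcal R$ has $\langle v_l,h_l\rangle=0$ for every $l$.

**Lemma 2** *If no set is overloaded, the vectors $\mathbf x\circ v$, with $\mathbf x\in\mathbb R^d$ and $v\in\mathcal U$ separating, are dense in $\mathcal E$.*

*Proof* Here $r=\dim\mathcal R\le d-1$. For $u_l\in\mathcal H_l$, let $a_l(u_l)\in\mathcal R^*$ be the functional $h\mapsto\langle u_l,h_l\rangle$, and let $A_l$ be the space of these functionals. The annihilator of $\sum_{l\in J}A_l$ is $\mathcal R_{J^c}$, so this sum has dimension $r-r(J^c)$.

Fix $l_0$ and apply Lemma 1 with $I=\{l:l\ne l_0\}$. Writing $S=J^c$, the minimum becomes

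$$\min_{S\ni l_0}\{r-r(S)+|S|-1\}\ge r .$$

Hence some $r\times r$ minor of $\{a_l(u_l)\}_{l\ne l_0}$ is a nonzero polynomial in $u$. The product of these $d$ polynomials is nonzero on a dense set of $u$.

For such $u$, each $a_{l_0}(u_{l_0})$ is a linear combination of the others. So the solution space of $\sum_ly_la_l(u_l)=0$ lies in no coordinate hyperplane, and it contains a vector $\mathbf y$ with no zero entry. Then $v=\mathbf y\circ u$ lies in $\mathcal R^\perp=\mathcal U$. It is separating because the $a_l(v_l)$ span $\mathcal R^*$. Finally $u=\mathbf x\circ v$ with $x_l=1/y_l$. □

The next lemma adapts the usual construction of laws with equal projections (Bélisle et al. 1997).

**Lemma 3** *Assume (A1) and (A4). Let $F$ be a nonzero real homogeneous polynomial in finitely many inner products $\langle u,e_a\rangle$, and suppose that $F$ vanishes on $\mathcal V_{\bar N}$. Then there is an equivalent structure, given by a change of measure with bounded density, under which*

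$$\mathsf E'e^{\mathrm i\xi(u)}=\Phi(u)+F(u)\chi(u),\qquad u\in\mathcal E, \tag{7}$$

*where $\chi$ is continuous and $\chi(0)\ne0$.*

*Proof* We may take the $e_a$ orthonormal, and in case (b) a basis of $\mathcal E$. Let $\Pi$ be the projection on their span, let $Z=\{\xi(e_a)\}_a$ have density $f_Z$, and regard $F$ as a polynomial in the coordinates.

In case (a), let $\psi$ be the $N(0,\mathbf I/2)$ density. In case (b), let $\psi$ be a smooth density with compact support in a ball on which $f_Z$ is bounded below. In both cases $w=F(\partial)\psi/f_Z$, taken as zero off the support of $\psi$, is bounded. Integration by parts gives

$$\mathsf E\{w(Z)e^{\mathrm i\xi(u)}\}=(-\mathrm i)^{\deg F}F(u)\,\hat\psi(\Pi u)\,e^{-\|u-\Pi u\|^2/2},$$

where $\hat\psi$ is the characteristic function of $\psi$. In case (a) we have used the independence of $Z$ and $\xi(u-\Pi u)$; in case (b), $u=\Pi u$.

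Since $F(0)=0$, we get $\mathsf Ew(Z)=0$. So $1+\epsilon w(Z)$ is a probability density for small $\epsilon>0$, and it gives (7). Mean-square continuity is preserved because the density is bounded. By (6), the laws of $\{\mathbf x^{\mathsf T}\boldsymbol\eta(t_j)\}_{j=1}^q$, $q\le\bar N$, are unchanged, and so is the law of the data. □

Each $\xi(u)$ is a limit in probability, under both measures, of linear combinations of the values $\eta_l(t)-m_l(t)$ with $u_l\neq0$. By homogeneity, $F\chi\ne0$ at some $u$ near zero. Thus the law of $\boldsymbol\eta$ is really changed in Lemma 3.

For the last lemma, let the $\mathcal H_l$ be finite-dimensional and analytic on $(0,1)$. A property holds for *generic* $\theta\in\Theta_q$ if it holds off the zero set of a nonzero analytic function, and hence on an open set of full measure. The kernel of a matrix that is analytic in $\theta$ has its least dimension at generic $\theta$. We also use the following fact.

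**(W)** If $V$ is a finite-dimensional space of analytic functions on $(0,1)$, then for some $t$ the conditions $g(t)=g'(t)=0$ lower its dimension by $\min(2,\dim V)$.

This holds because the Wronskian of two linearly independent analytic functions is not identically zero.

Write $\theta(g)=\sum_jc_jg(t_j)$. Let $\mathcal Z(\theta)$ be the space of functions with $g(t_j)=g'(t_j)=0$ for all $j$. For nonempty $S$, put

$$\mathcal H_S=\sum_{l\in S}\mathcal H_l,\qquad D_S=\dim\mathcal H_S,\qquad M_S=\sum_{l\in S}(D_l-1),\qquad\Sigma h=\sum_lh_l,$$

and define

$$\begin{aligned}
\mathcal L_S(\theta)&=\{(h_l)_{l\in S}:h_l\in\mathcal H_l,\ \theta(h_l)=0\text{ for all }l\},&\quad\mathcal K_S(\theta)&=\mathcal L_S(\theta)\cap\mathcal R_S,\\
\mathcal N_S(\theta)&=\{h\in\mathcal L_S(\theta):\Sigma h\in\mathcal Z(\theta)\},&\quad\mathcal A_S(\theta)&=\Sigma\mathcal L_S(\theta).
\end{aligned}$$

Let $\kappa_S,\nu_S,a_S,\delta_S$ be the generic dimensions of $\mathcal K_S$, $\mathcal N_S$, $\mathcal A_S$ and $\mathcal A_S\cap\mathcal Z$. They depend on $q$. Generically $\dim\mathcal L_S=M_S$, so

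$$a_S=M_S-\kappa_S,\qquad\delta_S=\nu_S-\kappa_S. \tag{8}$$

**Lemma 4** *If no set is overloaded and all $D_l\ge2$, then $\nu_S(q)=(M_S-2q+1)_+$ for all nonempty $S$ and all $q\ge1$.*

*Proof* On $\mathcal L_S$ we have $\sum_jc_j(\Sigma h)(t_j)=0$. The $2q$ conditions defining $\mathcal N_S$ thus have rank at most $2q-1$ there, which gives the lower bound. We prove the upper bound in four steps.

*Step 1: if $D_S\le2q$, then $\nu_S(q)=0$.* Applying (W) $q$ times shows that $\mathcal H_S\cap\mathcal Z(\theta)=\{0\}$ for generic $\theta$, so $\delta_S=0$. At such a point with all $c_j\ne0$, the map $\theta\mapsto\theta|_{\mathcal H_S}$ is a submersion into $\mathcal H_S^*$. Its image therefore contains an open set.

Apply Lemma 2 to the family indexed by $S$. A separating $v$ defines a functional $\lambda(\Sigma h)=\langle v,h\rangle$ on $\mathcal H_S$, and $h\mapsto\{\lambda(h_l)\}_{l\in S}$ is injective on $\mathcal R_S$. Functionals with this property are dense in $\mathcal H_S^*$, since it amounts to the nonvanishing of a minor. Hence some $\theta$ has it, and $\kappa_S=0$.

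*Step 2: a recursion.* Take a generic $\theta\in\Theta_q$. Append $c_{q+1}=0$ and a point $t_{q+1}$ chosen by (W) for the space $\mathcal A_S(\theta)\cap\mathcal Z(\theta)=\Sigma\mathcal N_S(\theta)$. This leaves $\mathcal L_S$ unchanged. As the generic dimension is the least one,

$$\nu_S(q+1)\le\nu_S(q)-\min\{2,\delta_S(q)\}. \tag{9}$$

*Step 3: if $B$ is minimal with $\kappa_B\ge1$, then*

$$\delta_B\ge D_B-a_B-1. \tag{10}$$

Fix a generic $\theta_0$ with all $c_j\ne0$. Near $\theta_0$ the space $\mathcal K_B(\theta)$ has constant dimension. So we can choose $h(\theta)\in\mathcal K_B(\theta)$ analytically, with $h=h(\theta_0)\ne0$. Let

$$\mathcal X=\Big\{\mathbf x\in\mathbb R^B:\ \sum_{l\in B}x_l\theta_0(g_l)=0\text{ for all }g\in\mathcal R_B\Big\}.$$

The map $g\mapsto\{\theta_0(g_l)\}_l$ on $\mathcal R_B$ has kernel $\mathcal K_B(\theta_0)$. Therefore

$$\dim\mathcal X=|B|-r(B)+\kappa_B=D_B-a_B.$$

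Differentiate $\theta\{h_l(\theta)\}=0$ at $\theta_0$ along any coordinate of $\Theta_q$. This gives $\dot\theta(h_l)+\theta_0(\dot h_l)=0$, where $\dot h\in\mathcal R_B$. Multiplying by $x_l$ and summing yields $\dot\theta(\sum_lx_lh_l)=0$ for every $\mathbf x\in\mathcal X$. Now $\dot\theta(g)$ is $g(t_j)$ or $c_jg'(t_j)$, according to the coordinate. Hence $\mathbf x\mapsto\sum_lx_lh_l$ maps $\mathcal X$ into $\mathcal A_B(\theta_0)\cap\mathcal Z(\theta_0)$.

Suppose that $\sum_lx_lh_l=0$, and fix $l_0\in B$. Then $\{(x_l-x_{l_0})h_l\}_l$ belongs to $\mathcal K_{B\setminus\{l_0\}}(\theta_0)$, which is zero by minimality. Minimality also gives $h_l\ne0$ for every $l\in B$. So $\mathbf x$ is constant. The kernel of the map has dimension at most one, and (10) follows.

*Step 4: induction on $q$.* For $q=1$, the condition $(\Sigma h)(t_1)=0$ is automatic on $\mathcal L_S$. The condition $(\Sigma h)'(t_1)=0$ is not, by (W) and $D_l\ge2$. Thus $\nu_S(1)=M_S-1$.

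Assume the formula for $q$ and all $S$; all dimensions below refer to this $q$. If $\kappa_S=0$ or $\delta_S\ge2$, then (8) and (9) give the formula for $q+1$. In the remaining case, $\kappa_S\ge1$ and $\delta_S\le1$. We show that $D_S\le2q+2$, after which Step 1 completes the proof.

Choose $B\subset S$ as in Step 3. Both $\nu_B$ and $\nu_S$ are positive, so the induction hypothesis and (8) give

$$\delta_B=a_B-2q+1,\qquad\delta_S=a_S-2q+1.$$

With (10), this yields $D_B\le2q+2\delta_B$. Since $\nu_B>0$, Step 1 yields $D_B\ge2q+1$. Hence $1\le\delta_B\le\delta_S\le1$. It follows that $D_B\le2q+2$ and $a_B=a_S$, so $\mathcal A_S(\theta)=\mathcal A_B(\theta)\subset\mathcal H_B$ for generic $\theta$.

Suppose that $\mathcal H_l\not\subset\mathcal H_B$ for some $l\in S$. The proper subspace $\mathcal H_l\cap\mathcal H_B$ then contains the hyperplane $\{g\in\mathcal H_l:\theta(g)=0\}$, and so equals it, for every generic $\theta$. As $D_l\ge2$, a fixed nonzero function would satisfy $\theta(g)=0$ for all generic $\theta$, which is impossible. Thus $\mathcal H_S=\mathcal H_B$ and $D_S\le2q+2$. □

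### A.3 Proofs of Propositions 1–3

*Proof of Proposition 1* Given $N\ge q$, $\mathbf X=\mathbf x$ and $T_j=t_j$, the vector $(Y_1,\dots,Y_q)$ has characteristic function

$$\mathsf E\exp\Big\{\mathrm i\sum_jc_j\mathbf x^{\mathsf T}\boldsymbol\eta(t_j)\Big\}\exp\Big\{-\frac12\sum_jc_j^2\sigma^2(t_j)\Big\}. \tag{11}$$

This proves sufficiency.

Conversely, (11) is continuous in $(\mathbf x,t_1,\dots,t_q)$. Equivalent structures therefore share it for all $t_j\in[0,1]$ and all $\mathbf x$ in the support of $\mathbf X$. Taking $q=2$, $t_1=t_2$ and $c_1=-c_2$ gives $\sigma'=\sigma$, so the second factor cancels.

Put $\mathbf V=\sum_jc_j\boldsymbol\eta(t_j)$ and define $\mathbf V'$ likewise. Then $\mathbf x^{\mathsf T}\mathbf V$ and $\mathbf x^{\mathsf T}\mathbf V'$ have the same law for $\mathbf x$ in the support. By (A2) the support spans $\mathbb R^d$, so $\mathbf V'$ inherits an exponential moment from $\mathbf V$. For each $p$, the homogeneous polynomial $\mathsf E(\mathbf x^{\mathsf T}\mathbf V)^p-\mathsf E(\mathbf x^{\mathsf T}\mathbf V')^p$ vanishes on the support, and hence identically. Moments determine these laws, so they agree for all $\mathbf x\in\mathbb R^d$.

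The Cramér–Wold device now gives the stated condition. The remaining assertions follow from the choice $\mathbf x=\mathbf e_l$, $q=2$, and from (6). □

*Proof of Proposition 2* The closure of $\mathcal V_\infty$ contains $\mathbf x\circ v$ for every $v\in\mathcal U$, so (i) follows from Lemma 2.

For (ii), let $s=|S|$. Choose linearly independent $h^1,\dots,h^s\in\mathcal R_S$, with span $\mathcal R'$, and put

$$F(u)=\det\big(\langle u_l,h^a_l\rangle\big)_{1\le a\le s,\ l\in S}.$$

For $u\in\mathcal U$ the columns sum to zero, so $F(u)=0$. By multilinearity, $F$ vanishes on $\mathcal V_\infty$.

Let $A_l$ be the space of possible $l$th columns. For nonempty $J\subset S$, minimality of $S$ gives

$$\dim\sum_{l\in J}A_l=s-\dim(\mathcal R'\cap\mathcal R_{S\setminus J})\ge s-|S\setminus J|.$$

By Lemma 1 the columns can be chosen linearly independent. So $F$ is not identically zero. □

*Proof of Proposition 3* The left kernel of $\mathbf J(\theta)$ is $\mathcal N_{\{1,\dots,d\}}(\theta)$, written in the basis $\{\phi_{k,l}\}$. Suppose that the two conditions hold. If $D_l=1$, then $\theta(h_l)=0$ forces $h_l=0$ for generic $\theta$, so such indices can be discarded. The remaining set $S$, if nonempty, has $M_S=\sum_{l=1}^dD_l-d\le2q-1$. Lemma 4 gives $\nu_S(q)=0$, so the rank is full.

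Next suppose that the rank is full at a point with all $c_j\ne0$. By (6), $\mathbf J(\theta)$ is, up to nonzero column factors, the Jacobian of $(\mathbf x,\theta)\mapsto\mathbf x\circ\sum_jc_j\gamma(t_j)$ at $\mathbf x=(1,\dots,1)^{\mathsf T}$. Hence $\mathcal V_q$ has an interior point. No nonzero polynomial can then vanish on it, so no set is overloaded, by Proposition 2(ii). Finally, the sum of the first $d$ columns of $\mathbf J(\theta)$ is a linear combination of the next $q$. Thus $\sum_lD_l\le d+2q-1$. □

### A.4 Proof of Theorem 1

For (i), restrict Proposition 1 to vectors $\mathbf x$ supported on $A$. It then suffices to treat $A=\{1,\dots,d\}$. If $\bar N$ is finite, $\mathcal U$ has dimension $\dim\sum_l\mathcal H_l\le\bar N$ and has a basis of vectors $\gamma(t_j)$. So in all cases $\mathcal V_{\bar N}=\mathcal V_\infty$, and this set is dense by Proposition 2(i). The continuous functions $\Phi$ and $\Phi'$ agree on it, and hence on $\mathcal E$.

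For (ii), apply Lemma 3 to the form $F$ of Proposition 2(ii). The perturbation in (7) is nonzero at some $u$ supported on $S$. It vanishes whenever $u_l=0$ for some $l\in S$. □

### A.5 Proof of Theorem 2

For (i), choose a finite $q\le\bar N$ with $\sum_lD_l\le2q+d-1$. By Propositions 1 and 3, $\Phi$ and $\Phi'$ agree on a nonempty open subset of $\mathcal E$. Each score is a finite linear combination of centred values of its curve, so both score vectors have exponential moments. Hence $\Phi$ and $\Phi'$ are real analytic on $\mathcal E$, and they coincide.

For (ii), sufficiency follows from Theorem 1(i) if $\bar N=\infty$, and from part (i) otherwise. An overloaded set prevents identification by Theorem 1(ii).

It remains to treat a failure of (3). Choose $2\bar N+d$ of the functions $\phi_{k,l}$. By (6), the corresponding coordinates of a point of $\mathcal V_{\bar N}$ are $x_l\sum_jc_j\phi_{k,l}(t_j)$. If $c_1\ne0$, it can be absorbed in $\mathbf x$. Put $z_j=t_j$ in the polynomial case and $z_j=\tan(\omega t_j/2)$ in the trigonometric case. The coordinates are then rational functions of the $2\bar N+d-1$ variables $\mathbf x,c_2,\dots,c_{\bar N},z_1,\dots,z_{\bar N}$.

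There are more coordinates than variables, so they satisfy a nonzero real polynomial identity. By continuity it holds on all of $\mathcal V_{\bar N}$. As $\mathcal V_{\bar N}$ is a cone, each homogeneous component vanishes there too. Lemma 3 now gives an equivalent structure with a different law. □

### A.6 Proof of Theorem 3

By Proposition 1, every equivalent structure satisfies

$$\operatorname{cov}\{\mathbf x^{\mathsf T}\boldsymbol\eta'(s),\mathbf x^{\mathsf T}\boldsymbol\eta'(t)\}=\sum_lx_l^2G_l(s,t)\quad\text{for all }\mathbf x,s,t. \tag{12}$$

Conversely, a Gaussian process with mean $\mathbf m$ that satisfies (12) is equivalent, with the same $\sigma$.

(i) Let $C(s,t)=\operatorname{cov}\{\eta_l'(s),\eta_{l'}'(t)\}$. By (12), $C(s,t)=-C(t,s)$. The covariance of $\eta_l'(\cdot)$ with any square integrable variable lies in $\mathcal H_l$, and likewise for $l'$. Hence $C(\cdot,t)\in\mathcal H_l\cap\mathcal H_{l'}$. If this space has dimension at most one, $C$ is a product of a function of $s$ and a function of $t$. Then

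$$C(s,t)^2=-C(s,t)C(t,s)=-C(s,s)C(t,t)=0.$$

Otherwise take linearly independent $g_1,g_2\in\mathcal H_l\cap\mathcal H_{l'}$. The quadratic form

$$\|u\|^2+2\beta\{\langle u_l,g_1\rangle\langle u_{l'},g_2\rangle-\langle u_l,g_2\rangle\langle u_{l'},g_1\rangle\} \tag{13}$$

is nonnegative for small $|\beta|$. It is therefore the variance of a centred Gaussian linear process $\xi'(u)$. The resulting curves have $C(s,t)=\beta\{g_1(s)g_2(t)-g_2(s)g_1(t)\}$ and satisfy (12).

(ii) Rescaling the curves in (12), we may take $a_l=1$ here and in (iii). Let $l=1$ and $l'=2$. Since $C(t,t)=0$,

$$C(s,t)=\operatorname{cov}\Big\{\eta_1'(s)-\frac{G(s,t)}{G(t,t)}\eta_1'(t),\ \eta_2'(t)\Big\}.$$

The Cauchy–Schwarz inequality gives the bound. If $|\varrho|<1$, let $g_1,g_2$ be an orthonormal basis of $\operatorname{span}\{G(\cdot,s),G(\cdot,t)\}$ in $\mathcal H_1=\mathcal H_2$. Then (13) is nonnegative for all $|\beta|\le1$, and

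$$|g_1(s)g_2(t)-g_2(s)g_1(t)|=\{G(s,s)G(t,t)-G(s,t)^2\}^{1/2}.$$

So every value in the interval is attained.

(iii) Write $\eta_l'=m_l+\sum_k\xi'_{k,l}\phi_k$, with $\phi_k$ the Karhunen–Loève functions of $G$. For $D<\infty$, the $\phi_k$ are linearly independent, so (12) is equivalent to

$$\operatorname{Var}\Big(\sum_{k,l}y_lb_k\xi'_{k,l}\Big)=\|y\|^2\|b\|^2\quad\text{for all }y\in\mathbb R^d,\ b\in\mathbb R^D. \tag{14}$$

Suppose that the scores span a space with orthonormal basis $\zeta_1,\dots,\zeta_p$. The sum in (14) equals $\sum_\nu z_\nu(y,b)\zeta_\nu$ with bilinear $z_\nu$, and (14) becomes (4). Conversely, a formula (4) and i.i.d. standard normal $\zeta_\nu$ define Gaussian scores satisfying (14). The least $p$ is therefore $d*D$.

If $d\le\rho(D)$, we can take $p=D$. The $D$ scores of $\eta_1'$ are orthonormal, so they then span all the others. If $D=\infty$, split the indices $k$ into blocks of size $2^d$. Since $\rho(2^d)\ge d$, the same construction applies in each block. Carrying it out independently across blocks gives (12), with every score of every curve a linear combination of scores of $\eta_1'$. □
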